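# Lossless Memory for Continual Learning of Nonlinear Independent Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Changes of distribution can make nonlinear independent component analysis (ICA) identifiable. When the distributions arrive one at a time, how many must a learner keep in order to lose nothing relative to joint training? We study this question at the population level, for $n_s$ changing and $n_c$ invariant latent variables with positive $C^2$ densities. We call a memory *lossless* if it has exactly the same ICA solutions as the whole stream, whatever number of changing variables a solution declares.

For replay of past domains with $n_c\ge1$, the worst-case size of a lossless memory is exactly $2n_s+1$ for analytic densities. It grows linearly with the stream for smooth densities. Our main result is that $n_s+2$ random geometric means of the past domains, updated online, are almost surely lossless for **every** fixed stream. No variability, genericity or analyticity is assumed of the stream. When $n_c\ge n_s$, the number $n_s+2$ is optimal among geometric means whose weights do not depend on the data.

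## 1 Introduction

Latent variables cannot in general be recovered from a single distribution of their nonlinear mixtures [1]. Several distributions can resolve the ambiguity, because an unmixing function must then produce independent coordinates in all of them. The standard guarantee uses $2n_s+1$ sufficiently different domains [2, 3].

Sun et al. [4] brought this theory to continual learning. Their learner sees domains sequentially and performs about as well as joint training. To do so it keeps samples from every past domain, so its memory grows with the stream. Their identifiability result suggests that $2n_s+1$ well-chosen domains might be enough, and that fewer might not be. We determine how far each suggestion is correct.

The answer depends on what is stored. A *replay* memory holds some of the observed distributions. A *blended* memory holds normalized weighted geometric means of them. The worst-case numbers of stored distributions needed for losslessness, on a stream of $T+1$ domains, are as follows.

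| Memory | Analytic densities | $C^\infty$ or $C^2$ densities | Lower bound assumes |
|---|---|---|---|
| Replay | $2n_s+1$ | $\Theta(T)$ | $n_c\ge1$ |
| Blends with data-independent weights | $n_s+2$ | $n_s+2$ | $n_c\ge n_s$ |

Thus $2n_s+1$ cannot be improved by selecting domains, even in hindsight, but it can be almost halved by blending them. The guarantee for blends also covers streams that do not yet identify the model. This matters in continual learning, where a partial constraint may become decisive after later domains arrive.

## 2 Related Work

**Causal representation learning.** Hyvärinen et al. [2] proved identifiability from $2n+1$ domains under a variability condition. Kong et al. [3] extended this to models with invariant variables. Other domain counts are available for exponential families [5] or for mixing functions with acyclic structure [6]. Yi et al. [7] describe equivalent models through log-density ratios, and show that agreement extends to the affine hull of the observed attributes in affinely parametrized families. Our question goes in the opposite direction: we recover all constraints of a stream from a random affine subfamily of dimension at most $n_s+1$. We know of no earlier result that preserves the solutions of an arbitrary stream with a bounded number of distributions.

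**Continual learning.** The method of [4] uses the episodic memory of GEM [8]. Preserving the common solution set of all tasks is the criterion studied in [9, 10]. For general learning problems, memory can be forced to grow with the number of tasks [11]. We apply this criterion to nonlinear ICA and count stored distributions.

**Web geometry.** Lie and Wirtinger related hypersurfaces that are sums of curves in two ways to algebraic curves; see [12]. The underlying tool is the converse of Abel's theorem [13, 14]. Our regularity step follows its proof by moments [15], a technique that Kisunko [16] also applies to real smooth curves. Gyotoku [17] uses planar webs to determine the laws whose independence a given map of two variables preserves. We need a statement about all maps at once in any dimension, which is Lemma A2.

## 3 Identifiable Nonlinear ICA with Bounded Memory

We first define the model and losslessness. We then analyze replay and blending, and give the online update.

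### 3.1 Problem Setting

As in [4], observations are generated by
$$x=g(z_s,z_c),\qquad z_s=(z_1,\dots,z_{n_s}),\qquad n=n_s+n_c,\quad n_s\ge1 .$$
Here $g$ is a $C^2$ diffeomorphism from a box $\mathcal Z\subseteq\mathbb R^n$ onto a manifold $\mathcal X$. A *box* is a product of open intervals, possibly unbounded.

In domain $t$, the latent variables are independent with positive $C^2$ densities. We write $p_t$ for their joint density and $P_t$ for the law of $x$. The law of $z_c$ does not depend on $t$. The *stream* is $P_0,\dots,P_T$, and $r_t=\log(p_t/p_0)$.

**Definition 1 (Solutions and losslessness).** A *solution* for a family of distributions on $\mathcal X$ is a pair $(\hat g,J)$, where $\hat g$ is a $C^2$ diffeomorphism from a box onto $\mathcal X$ and $J\subseteq\{1,\dots,n\}$, such that:

1. the coordinates of $y=\hat g^{-1}(x)$ are independent under every member of the family;
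2. for $j\notin J$, the law of $y_j$ is the same under all members.

A family is *lossless* if it has the same solutions as the stream.

A lossless memory therefore gives the same identifiability as joint training, at the subspace or component-wise level, for every prescribed number $|J|$ of changing variables.

### 3.2 Identifiability Theory of Stored Distributions

The variability assumption of [3, 4] reads as follows.

> **(V)** At every $z_s$, the vectors $(\partial_i r_t,\partial_i^2r_t)_{i\le n_s}$, $t=1,\dots,T$, span $\mathbb R^{2n_s}$.

**Lemma 1** ([2, 3]; Lemma 1 of [4]). *Under (V), $z_s$ is component-wise identifiable: in every solution, each $z_i$ with $i\le n_s$ is an invertible function of a single $y_j$, with $j\in J$.*

The weaker property of *subspace identifiability* requires only that $z_s$ be a function of $(y_j)_{j\in J}$.

#### 3.2.1 Replaying Past Domains

**Theorem 1.**

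*(a) If the latent densities are real analytic, there is an online rule that keeps at most $2n_s+1$ domains and is lossless at all times.*

*(b) For $n_c\ge1$, there is a stream of $2n_s+1$ domains with Beta sources that satisfies (V), and no proper subset of which identifies $z_s$ component-wise. If only solutions with $|J|=n_s$ are admitted, or if $n_c=0$, then $2n_s-2$ of these domains remain indispensable.*

*(c) For $n_c\ge1$ and every positive multiple $T$ of $2n_s$, there is a $C^\infty$ stream satisfying (V) in which every subset giving subspace identifiability has at least $T/2$ domains. This holds even if $|J|=n_s$ is imposed.*

Appendix A1.1 contains the proof. Part (c) is possible because (V) lets the informative domains vary from point to point.

#### 3.2.2 Blending Past Domains

A *blend* is a distribution
$$Q_m\ \propto\ \prod_{t=0}^T P_t^{\lambda_{mt}},\qquad \lambda_{mt}\ge0,\quad\sum_t\lambda_{mt}=1 .$$
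The product is taken on densities, and the reference measure does not matter. It is integrable by Hölder's inequality. Forming it requires no knowledge of $g$.

**Theorem 2.** *Fix any stream as in Section 3.1, and let $M\ge n_s+2$. If the weights of $Q_0,\dots,Q_{M-1}$ have a joint density on the product of simplices, then these blends are lossless with probability one.*

The proof is in Appendices A1.2 and A1.3. The exceptional null set is the same for all unmixing functions, so the learner may choose $\hat g$ after seeing the blends. In particular, $n_s+2$ blends identify $z_s$ whenever the full stream does. This includes the streams of Theorem 1(b) and (c).

**Theorem 3.**

*(a) Let $n_c\ge n_s$ and $M\le n_s+1$. Consider any rule for choosing the weights of $M$ blends, possibly at random, that does not depend on the distributions in the stream. For every $\varepsilon>0$, there is a stream of $n_s+2$ domains with Beta sources on which the rule is lossless with probability less than $\varepsilon$.*

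*(b) If $n_c\ge1$ and the stream satisfies (V), no family of at most $n_s$ distributions with positive $C^\infty$ densities in $z$ is lossless, however it is constructed.*

The proof is in Appendix A1.4. Part (a) matches Theorem 2. Under the assumptions of (b), even arbitrary smooth synthetic domains could save at most one more slot.

### 3.3 Method

The learner needs only an upper bound $\bar n_s\ge n_s$, and uses $\bar n_s+2$ slots.

1. Initialize every slot with $P_0$.
2. When $P_t$ arrives, draw independent $\tau_m\sim\mathrm{Beta}(1,t)$. Replace each $Q_m$ by the normalization of $Q_m^{1-\tau_m}P_t^{\tau_m}$.
3. Discard $P_t$ and fit nonlinear ICA to the slots.

By stick-breaking, the weight vectors at time $t$ are independent and uniform on the simplex. Theorem 2 and a countable union bound show that, for a fixed stream, the memory is almost surely lossless at all times simultaneously. Its law does not depend on the order of arrival.

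## 4 An Example

Take $n_s=2$ and $n=4$, one of the sizes used in the experiments of [4]. With $z_i\sim\mathrm{Beta}(\alpha_i,\beta_i)$, the stream of Theorem 1(b) is the following.

| Domain | $(\alpha_1,\beta_1)$ | $(\alpha_2,\beta_2)$ | Relation shared by the other four |
|---|---|---|---|
| $P_0$ | $(1,1)$ | $(2,2)$ | $\alpha_2+\beta_2=8$ |
| $P_1$ | $(3,1)$ | $(4,4)$ | $\alpha_1=1$ |
| $P_2$ | $(1,3)$ | $(4,4)$ | $\beta_1=1$ |
| $P_3$ | $(1,1)$ | $(6,2)$ | $\alpha_2=\alpha_1+\beta_1$ |
| $P_4$ | $(1,1)$ | $(2,6)$ | $\beta_2=\alpha_1+\beta_1$ |

Each relation permits a nonlinear remixing that preserves independence. So no four of these domains identify $(z_1,z_2)$ component-wise, while four random blends do so almost surely.

## 5 Conclusion

At the population level, continual nonlinear ICA can match joint training exactly with $n_s+2$ stored distributions. In the presence of an invariant variable, replay needs $2n_s+1$ in the analytic worst case and has no finite bound in the smooth case.

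**Limitation.** A slot holds an exact distribution. We prove no bounds on samples, bits or optimization, and do not count information stored in network weights. The exact lower bounds use invariant variables and allow solutions that declare more than $n_s$ changing variables. For data-dependent weights, a gap of one slot remains.

**Future work.** A quantitative form of Theorem 2 is needed to control the error of repeated blending from finite samples.

# Appendix

## A1 Proof and Discussion

Write $k=n_s$ and $h=g^{-1}\circ\hat g$, so that $z=h(y)$. Call a function *additive* if it is a sum of functions of single coordinates. A $C^2$ function on a box is additive exactly when its mixed second derivatives vanish.

Fix one member $Q$ of a family. Taking logarithms of densities gives the following criterion.

> **(∗)** $(\hat g,J)$ solves the family if and only if $y$ has independent coordinates under $Q$, and every log-density ratio to $Q$ is additive in $y$ and free of $y_j$ for $j\notin J$.

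Stack the log-ratios of the stream as
$$r=(r_1,\dots,r_T)^\top=\sum_{i\le k}\gamma_i(z_i).$$
Put $a_i=\gamma_i'$, $b_i=\gamma_i''$ and $E=\operatorname{span}\{a_1,\dots,a_k\}$. The $k\times n$ matrix $A=\partial z_s/\partial y$ has independent rows, and
$$\partial_j(r\circ h)=\sum_iA_{ij}a_i,\qquad
\mu_{jq}:=\partial_j\partial_q(r\circ h)=\sum_iA_{ij}A_{iq}\,b_i+\sum_i(\partial_qA_{ij})\,a_i. \tag{1}$$

Under (V), the $2k$ vectors $a_i,b_i$ are independent. For a solution, (1) then gives $A_{ij}A_{iq}=0$ for $j\ne q$, and $A_{ij}=0$ for $j\notin J$. So each row of $A$ has exactly one nonzero entry, whose position is constant by connectedness. This is the known proof of Lemma 1, and it does not use the size of $J$.

### A1.1 Replay: proof of Theorem 1

**(a)** Let $v_t(z)\in\mathbb R^{2k}$ be the vector in (V). Keep $P_0$, and keep $P_t$ exactly when adding $v_t$ increases the maximum over $z$ of the rank of the kept vectors. At most $2k+1$ domains are kept. This rank is that of the first and second derivatives of the observable log-ratios, so the rule does not require $g$.

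By analyticity, the kept vectors are independent on a dense set. A discarded $v_t$ therefore lies in their span on a dense set. By (1), the first and second derivatives of $r_t\circ h$ are linear in $v_t$, with coefficients independent of $t$. Any such derivative that vanishes identically for the kept domains thus vanishes for $r_t$, by continuity. Now apply (∗).

**(b)** Let $z_l\sim\mathrm{Beta}(\alpha_l,\beta_l)$, and let the invariant variables be uniform. In $P_0$, take $\alpha_l=\beta_l=2^{l-1}$. In $P_{2i-1}$, take
$$(\alpha_l,\beta_l)=\begin{cases}(2^{l-1},2^{l-1})&l<i,\\(3\cdot2^{i-1},2^{i-1})&l=i,\\(2^l,2^l)&l>i.\end{cases}$$
Obtain $P_{2i}$ from $P_{2i-1}$ by exchanging $\alpha_i$ and $\beta_i$.

Put $s_0=1$ and $s_l=\alpha_l+\beta_l$, and define $\theta_{2l-1}=\alpha_l-s_{l-1}$ and $\theta_{2l}=\beta_l-s_{l-1}$. Then $\theta_t$ is nonzero in $P_t$ and zero in every other domain. Also $s_k=2^{k+1}$ in every domain except $P_0$.

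In particular, the $2k+1$ parameter vectors are affinely independent. The matrix of first and second derivatives of $(\log z,\log(1-z))$ has determinant $-z^{-2}(1-z)^{-2}\ne0$. Hence (V) holds.

We use the neutrality of the Dirichlet law [18]. If $X\sim\mathrm{Beta}(\alpha,\beta)$ and $X'\sim\mathrm{Beta}(\alpha+\beta,\beta')$ are independent, then $(XX',(1-X)X',1-X')$ is Dirichlet. Consequently
$$U=XX',\qquad U'=\frac{(1-X)X'}{1-XX'}$$
are independent. This map is a diffeomorphism of $(0,1)^2$, with inverse $X'=1-(1-U)(1-U')$ and $X=U/X'$. Each old coordinate depends on both new ones.

Apply the map to the following pair, leaving the other coordinates unchanged.

- If $P_{2i-1}$ is missing, use $(z_{i-1},z_i)$. If $P_{2i}$ is missing, use $(z_{i-1},1-z_i)$. Here $z_0$ denotes an invariant variable, monotonically transformed to $\mathrm{Beta}(\frac12,\frac12)$.
- If $P_0$ is missing, use $z_k$ and an invariant variable transformed to $\mathrm{Beta}(2^{k+1},1)$.

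In each case we obtain a solution for the remaining domains that is not component-wise. For the $2k-2$ domains with $i\ge2$, it uses no invariant variable and we can take $|J|=k$.

**(c)** Write $T=2kL$ and divide $[0,1]$ into $L$ equal cells. Let $\chi_l$ be smooth, equal to $1$ near the $l$-th closed cell and to $0$ on the middle thirds of the others. Let $p_0$ be uniform on $(0,1)^n$. For $i\le k$, $l\le L$ and $e\in\{1,2\}$, add a domain with density proportional to $\exp(\chi_l(z_i)z_i^e)$. On cell $l$, these two log-ratios equal $z_i$ and $z_i^2$ up to constants, so (V) holds.

A subset of fewer than $kL$ domains misses both domains for some $(i,l)$. Every stored density of $(z_i,z_n)$ is then constant on the product of the middle third of cell $l$ with $(0,1)$. Inside this rectangle, rotate concentric circles by a smooth angle that equals $\pi/2$ near the center and vanishes outside a small disc. This map $h$ preserves area, hence every stored distribution. It gives a solution with $J=\{1,\dots,k\}$ in which $z_i$ depends on $y_n$. ∎

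### A1.2 Losslessness with $n_s+2$ blends: proof of Theorem 2

Call two rows of a matrix *adjacent* if some column is nonzero in both. Call the matrix *connected* if the resulting graph on its rows is connected.

**Lemma A1.** *Let $A$ have independent rows, and let vectors $u_i$ satisfy $\sum_iA_{ij}A_{iq}u_i=0$ for all $j\ne q$. Then nonzero vectors $u_i,u_l$ of adjacent rows are parallel.*

*Proof.* We have $A^\top\operatorname{diag}(u)A=\operatorname{diag}(\hat u)$ for some vectors $\hat u_j$. Multiplying by a right inverse $R$ of $A$ gives $A_{ij}u_i=R_{ji}\hat u_j$. So $u_i$ is a multiple of $\hat u_j$ whenever $A_{ij}\ne0$. ∎

**Lemma A2 (Lifting).** *Let $k\ge2$, and let $\gamma_1,\dots,\gamma_k$ be germs at $0$ of $C^2$ curves in $\mathbb R^N$. Suppose that the vectors $a_i=\gamma_i'(0)$ are independent and that no $b_i=\gamma_i''(0)$ lies in their span $E$. Put $r=\sum_i\gamma_i(z_i)$.*

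*For every linear $\pi:\mathbb R^N\to\mathbb R^{k+1}$ outside a proper algebraic set, the following holds. If $h$ is a $C^2$ diffeomorphism germ of $(\mathbb R^k,0)$, the matrix $Dh(0)$ is connected, and $\pi r\circ h$ is additive near $0$, then $r\circ h$ is additive near $0$.*

We prove Lemma A2 in Section A1.3, and first deduce the theorem from it.

**Reduction to a projection.** By (∗), every solution of the stream solves all blends. For the converse, we may take $M=k+2$. Up to constants, the log-ratios of $Q_1,\dots,Q_{k+1}$ to $Q_0$ form the vector $\pi r$, where $\pi_{mt}=\lambda_{mt}-\lambda_{0t}$. The $(k+1)\times T$ matrix $\pi$ has a density.

Each $\log(dP_t/dQ_0)$ is an affine function of $r$. By (∗), it suffices to prove that for almost every $\pi$ and all $h$:

1. if $\pi r\circ h$ is free of $y_j$, so is $r\circ h$;
2. if $\pi r\circ h$ is additive, so is $r\circ h$.

Call $\pi$ *regular* on a subspace $F$ if $\dim\pi F=\min(\dim F,k+1)$. In that case
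$$\pi\text{ is injective on }F\text{ whenever }\dim F\le k+1\text{ or }\dim\pi F\le k. \tag{2}$$
Almost every $\pi$ is regular on the span of every subset of $\{a_i,b_i\}_{i\le k}$ at every rational point $z$. Assume this. Since $\partial_j(r\circ h)\in E$, statement 1 follows from (2) and continuity.

For statement 2, suppose that $\pi r\circ h$ is additive, but that for some $j\neq q$ the vector $\mu_{jq}$ has no zero on a box $\Omega\subseteq\mathcal Z$. By semicontinuity, we can shrink $\Omega$ until the zero pattern of $A$, the dimension of $E$ and the set $S=\{i:b_i\notin E\}$ are constant. Fix a rational $z\in\Omega$. Since $\pi\mu_{jq}=0$, we obtain a contradiction by placing $\mu_{jq}(z)$ in a subspace on which $\pi$ is injective.

Let $u_i$ be $\pi b_i$ modulo $\pi E$. By (1), these vectors satisfy the hypothesis of Lemma A1. By (2), $u_i\ne0$ exactly when $i\in S$. We may fix $i\in S$ with $A_{ij}A_{iq}\ne0$, since otherwise $\mu_{jq}\in E$.

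**The case $\dim E<k$.** Here $\pi$ is injective on each $E+\mathbb Rb_i+\mathbb Rb_l$. Lemma A1 therefore gives $b_l\in E+\mathbb Rb_i$ whenever $A_{lj}\ne0$. Thus $\mu_{jq}\in E+\mathbb Rb_i$, a contradiction.

**The case $\dim E=k$.** Now the $u_l$ are scalars. Let $A_S$ consist of the rows in $S$. The diagonal matrix $A_S^\top\operatorname{diag}(u_l)_{l\in S}A_S$ has the same kernel as $A_S$. Hence $A_S$ has exactly $|S|$ nonzero columns, indexed by a set $\hat S$ containing $j$ and $q$. In particular $|S|\ge2$, and locally $z_S$ is a diffeomorphic function of $y_{\hat S}$.

The space $E_0=\operatorname{span}\{a_l:l\notin S\}$ is constant on $\Omega$. To see this, take $l\notin S$ and write $b_l(z_l)=\sum_ec_e(z)a_e(z_e)$. For $e\in S$, the coefficients are $C^1$ in $z_e$. Differentiating in $z_e$ gives $c_eb_e\in E$, so $c_e=0$. Therefore $a_l'=b_l\in E_0$ for all $l\notin S$, which proves constancy.

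Let $K$ be the connected component of row $i$ in $A_S$, and let $E_K=E_0+\operatorname{span}\{a_l:l\in K\}$. A column $j'$ that is nonzero in some row of $K$ vanishes identically in the rows of $S\setminus K$. For such a column, (1) gives
$$\mu_{j'q'}\equiv\sum_{l\in K}A_{lj'}A_{lq'}b_l\pmod{E_K}.$$
For the other columns the sum on the right is zero. So Lemma A1 applies to the rows in $K$ and the nonzero vectors $\pi b_l$ modulo $\pi E_K$, and shows that these vectors are all parallel.

The space $F=E_K+\operatorname{span}\{b_l:l\in K\}$ thus contains $\mu_{jq}$ and satisfies $\dim\pi F\le\dim E_K+1$. If $K\ne S$, this is at most $k$, and (2) gives a contradiction.

If $K=S$, work modulo $E_0$. The curves $\gamma_l$ with $l\notin S$ become constant, and those with $l\in S$ satisfy the hypotheses of Lemma A2 with $|S|$ in place of $k$. The map $\pi$ induces
$$\bar\pi:\mathbb R^T/E_0\to\mathbb R^{k+1}/\pi E_0\cong\mathbb R^{|S|+1}.$$
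For fixed $\pi|_{E_0}$, the map $\bar\pi$ is a surjective linear function of the restriction of $\pi$ to a complement of $E_0$. By Fubini's theorem, $\bar\pi$ avoids the exceptional set of Lemma A2 for almost every $\pi$. The null set involved depends only on the stream and the rational point $z$, so we exclude all these countably many sets in advance. Lemma A2 now gives $\mu_{jq}(z)\in E_0$, the final contradiction. ∎

### A1.3 Proof of the lifting lemma

Algebraic curves below are complex, projective and reduced, and may be reducible. "Generic" means outside a proper algebraic set. We use three facts.

**(F1) Converse of Abel's theorem** ([13]; [14, Theorem 4.1.1]). Let $d\ge3$ germs of smooth holomorphic curves in $\mathbb P^k$, $k\ge2$, meet a hyperplane $H_0$ transversally at distinct points. Let $p_\nu(H)$ be their intersections with a nearby hyperplane $H$. Suppose that nonzero holomorphic 1-forms $\omega_\nu$ on the germs satisfy $\sum_\nu p_\nu^*\omega_\nu=0$. Then the germs lie on an algebraic curve of degree $d$, and the $\omega_\nu$ are restrictions of one rational 1-form on it.

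**(F2) Generic projection.** A generic linear projection of a projective algebraic set $Y$ to $\mathbb P^k$ has image of dimension $\min(\dim Y,k)$. If $Y$ is a curve and $k\ge2$, the projection is defined on all of $Y$ and is finite and birational onto its image. It then preserves degree and is an isomorphism over smooth points of the image.

**(F3)** On a connected curve of degree $m$, the restrictions of forms of degree $s$ span a space of dimension at most $sm+1$. Indeed, order the irreducible components so that each meets an earlier one, and let their degrees be $m_1,m_2,\dots$. By Bézout's theorem, vanishing at $sm_1+1$ points of the first and at $sm_e$ general points of each later one forces vanishing on the curve.

Normalize $\gamma_i(0)=0$, and take $\pi$ injective on each $E+\mathbb Rb_i$. Let $h$ be as in the lemma and put $A=Dh(0)$. Write
$$\pi r(h(y))=\sum_j\hat\gamma_j(y_j),\qquad\hat\gamma_j(0)=0,\qquad \hat a_j=\hat\gamma_j'(0)=\sum_iA_{ij}\pi a_i .$$

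**Step 1: a relation among $2k$ curves.** Let $w_0$ be a row vector with kernel $\pi E$. Then $w_0\pi r$ has a nondegenerate critical point at $0$, and
$$\operatorname{diag}(w_0\hat\gamma_j''(0))=A^\top\operatorname{diag}(w_0\pi b_i)\,A .$$
The $2k$ directions $[\pi a_i]$, $[\hat a_j]$ are distinct. Otherwise some column $j$ of $A$ would have a single nonzero entry $A_{ij}$. The displayed identity would make it the only nonzero entry of row $i$, contradicting connectedness.

Let $\delta_1,\dots,\delta_{2k}$ be the curves $\pi\gamma_1,\dots,\pi\gamma_k,-\hat\gamma_1,\dots,-\hat\gamma_k$. For $w$ near $w_0$, the equation $w\delta_\nu'(t)=0$ has a unique small solution $t_\nu(w)$, which is $C^1$ in $w$. The points $z(w)=(t_1,\dots,t_k)$ and $y(w)=(t_{k+1},\dots,t_{2k})$ describe the same critical point of $w\pi r$. So $z(w)=h(y(w))$, and
$$\sum_{\nu=1}^{2k}\delta_\nu(t_\nu(w))=0. \tag{3}$$
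Every small $y$ equals some $y(w)$: take $w$ annihilating the $k$ vectors $\hat\gamma_j'(y_j)$.

**Step 2: the tangent directions lie on an algebraic curve.** Choose a row vector $e_0$ with all $e_0\delta_\nu'(0)\ne0$. Choose $e_1$ such that the functions $x_\nu=e_1\delta_\nu'/e_0\delta_\nu'$ take distinct values at $0$. For $w=w_0-\alpha e_1-\beta e_0$, implicit differentiation gives $\partial_\alpha t_\nu=x_\nu\partial_\beta t_\nu$ and $\partial_\beta t_\nu\ne0$. Put
$$U_m(\alpha,\beta)=\sum_\nu\int_0^{t_\nu(w)}x_\nu(t)^m\,e_0\delta_\nu'(t)\,dt .$$
Then $U_0=0$ by (3), and $\partial_\beta U_{m+1}=\partial_\alpha U_m$. Hence $\partial_\beta^mU_m=\partial_\alpha^mU_0=0$ in the sense of distributions, and $U_m$ is a polynomial in $\beta$ for each $\alpha$.

Set $\alpha=0$ and parametrize every curve by $\beta$. This change of parameter does not depend on $e_1$ and does not affect additivity. With $c_\nu=e_0\,d\delta_\nu/d\beta\ne0$, each sum $\sum_\nu c_\nu x_\nu^m=\partial_\beta U_m$ is a polynomial in $\beta$.

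The map $(c,x)\mapsto(\sum_\nu c_\nu x_\nu^m)_{0\le m<4k}$ has invertible Jacobian here, by the confluent Vandermonde determinant. So $c_\nu$ and $x_\nu$ are analytic in $\beta$, and so is $e_1\,d\delta_\nu/d\beta=c_\nu x_\nu$. Letting $e_1$ run through a basis shows that each $\delta_\nu$ is analytic. Thus (3) extends to complex $w$.

Since $w_0\delta_\nu'=\beta\,e_0\delta_\nu'$, the germs $[\delta_\nu']\subset\mathbb P^k$ are smooth and transverse to $\{w_0=0\}$. By (3), (F1) applies with $\omega_\nu=d(e_0\delta_\nu)$. It gives a curve $X$ of degree $2k$ and a rational form $\omega$ on it.

By Bézout's theorem, $X$ is the Zariski closure of the germs and is smooth at their base points. Moreover, the degree of any union of its components equals the number of germs on that union. In homogeneous coordinates $x$, the vector-valued rational form
$$\eta=\frac{x}{e_0x}\,\omega$$
equals $d\delta_\nu$ on germ $\nu$.

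Let $C$ be the union of the components carrying the first $k$ germs. Let $C'$ be the union of the remaining components, possibly empty. Then $\deg C\ge k\ge\deg C'$.

**Step 3: a curve independent of $\pi$.** The Zariski closures of the union of the arcs $[\gamma_i'(t)]$, $|t|<\epsilon$, stabilize as $\epsilon\downarrow0$. Call the limit $\tilde C\subset\mathbb P^{N-1}$. It has no isolated points, because the arcs are continuous and injective. By Step 2, if $\pi$ admits some $h$, then it maps $\tilde C$ into a curve. If $\dim\tilde C\ge2$, (F2) shows that a generic $\pi$ admits no $h$, and we are done.

So let $\tilde C$ be a curve, and restrict to maps $\pi$ as in (F2). Whenever such a $\pi$ admits an $h$, we have $\pi\tilde C=C$. If none does, we are again done.

Otherwise fix one that does, and set $\tilde\eta=\tilde x\,\pi^*\omega/(e_0\pi\tilde x)$ in homogeneous coordinates $\tilde x$. This rational form on $\tilde C$ equals $d\gamma_i$ on the $i$-th arc. That property determines it, so $\tilde\eta$ depends on neither $\pi$ nor $h$. For every admissible pair $(\pi,h)$, we have $\pi\tilde\eta=\eta|_C$.

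**Step 4: partial fractions.** For a union $B$ of components of $X$, write $\nu\in B$ if germ $\nu$ lies on $B$. The Jacobian of $w\mapsto\sum_{\nu\in B}\delta_\nu(t_\nu(w))$ is $-\Phi_B(w)$, where
$$\Phi_B(w)=\sum_{\nu\in B}\frac{\delta_\nu'\delta_\nu'^\top}{w\delta_\nu''}\bigg|_{t_\nu(w)} .$$
This is the sum of the residues of $\eta\eta^\top/(w\eta)=\eta x^\top/(wx)$ at the points of $B\cap\{wx=0\}$. All other poles of this form are poles of $\eta$. The residue theorem on the normalization of $B$ gives
$$\Phi_B=\sum_pR_{B,p}, \tag{4}$$
where $-R_{B,p}(w)$ is the sum of the residues at the poles of $\eta$ lying over $p\in B$.

Expanding in a local parameter shows that $R_{B,p}$ is a polynomial in $w$ divided by a power of $wp$, and is homogeneous of degree $-1$. By (3), $\sum_pR_{X,p}=0$. Different terms have different polar hyperplanes, so no term has a pole. By homogeneity, each term vanishes. Therefore
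$$R_{C,p}=-R_{C',p}\quad\text{for every }p. \tag{5}$$

Define $\tilde R_{\tilde p}(v)$ in the same way from $(\tilde C,\tilde\eta)$, for row vectors $v\in\mathbb C^N$. Let $\tilde Z\subset\tilde C$ be the finite set of points lying under poles of $\tilde\eta$. For $Z\subseteq\tilde Z$, put
$$\Theta_Z=\sum_{\tilde p\in Z}\tilde R_{\tilde p}.$$
Let $\rho_Z$ be the maximal rank of the symmetric matrix $\Theta_Z(v)$. Let $F_Z$ be the span of its columns as $v$ varies.

These finitely many objects do not depend on $\pi$. We may therefore impose three more generic conditions:

- (i) $\pi$ is injective on $\tilde Z$.
- (ii) $\pi$ is regular on each $F_Z$ and on the linear span of the cone over $\tilde C$.
- (iii) For each $Z$, the maximal rank of $\pi\Theta_Z(w\pi)\pi^\top$ over $w$ is at least $\min(\rho_Z,k)$.

To see that (iii) is generic, take $w=(1,0,\dots,0)$. The resulting condition on $\pi$ is Zariski open. It is satisfied when the first row is a point $v$ of rank $\rho_Z$, and the other rows include a basis of a subspace of dimension $\min(\rho_Z,k)$ on which $\Theta_Z(v)$ is nondegenerate.

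By (i), $R_{C,\pi\tilde p}(w)=\pi\tilde R_{\tilde p}(w\pi)\pi^\top$ for $\tilde p\in\tilde Z$. For $p\notin\pi\tilde Z$, we have $R_{C,p}=0$.

**Step 5: every connected component of $C'$ has degree less than $k$.** This case includes $C'=\varnothing$. Let $B$ be a connected component, of degree $m<k$, and put $Z=Z_B=\{\tilde p\in\tilde Z:\pi\tilde p\in B\}$. By (4) and (5),
$$\pi\Theta_Z(w\pi)\pi^\top=-\Phi_B(w). \tag{6}$$
Only germs with $\nu>k$ lie on $B$, and the $\hat a_j$ are independent. So the right side has rank $m$ near $w_0$, and (iii) gives $\rho_Z=m$.

The matrix $\Theta_Z$ is holomorphic at $v_0=w_0\pi$, because no pole of $\eta$ lies on $\{w_0=0\}$. Its derivative is a sum of residues of $\tilde\eta^{\otimes3}/(v\tilde\eta)^2$, hence a symmetric tensor. So near $v_0$, $\Theta_Z$ is the Jacobian of a holomorphic map $G_B$ with $G_B(v_0)=0$. The values of $G_B$ on any small neighborhood of $v_0$ span $F_Z$. Integrating (6) gives
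$$\pi G_B(w\pi)=\sum_{\nu\in B}\delta_\nu(t_\nu(w)). \tag{7}$$

Both $G_B$ and its restriction $w\mapsto G_B(w\pi)$ have constant rank $m$. By the rank theorem, they have the same image germ. Thus (7) places $\pi F_Z$ in the span of the cone over $B$. By (F3), this span has dimension at most $m+1\le k$. By (ii) and (2), $\pi$ is injective on $F_Z$. Hence $G_B(w\pi)$ is a fixed linear image of the right side of (7), and so is additive in $y(w)$.

Let $Z_0$ consist of the points of $\tilde Z$ lying in no $Z_B$. By (5), $\pi\Theta_{Z_0}(w\pi)\pi^\top=0$. By (iii), $\Theta_{Z_0}=0$.

By (F2), each germ $\nu\in C$ lifts to $\tilde C$. Let $\tilde\delta_\nu$ be the primitive of $\tilde\eta$ on the lift that vanishes at the base point. Then $\tilde\delta_i=\gamma_i$ for $i\le k$. Integrating the analogue of (4) on $\tilde C$, and setting $v=w\pi$, gives
$$r(z(w))+\sum_{\nu\in C,\ \nu>k}\tilde\delta_\nu(t_\nu(w))+\sum_BG_B(w\pi)=0 .$$
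Every term after the first is additive in $y(w)$. Therefore $r\circ h$ is additive.

**Step 6: $C'$ is connected of degree $k$.** This is the only remaining case, and in it $\deg\tilde C=k$. If $\tilde C$ is connected, (F3) shows that its cone spans at most $k+1$ dimensions. The map $r$ takes values in this span, on which $\pi$ is injective by (ii). So $r\circ h$ is a linear image of $\pi r\circ h$, and is additive.

Suppose that $\tilde C$ is disconnected. Let $C_1$ be the projection of one connected component, and let $I\subsetneq\{1,\dots,k\}$ index the germs on it. By (i) and (5), each $R_{C_1,p}$ is either zero or $-R_{C',p}$.

Pair quadratic forms with symmetric matrices by $\langle q,xx^\top\rangle=q(x)$. A form vanishing on $C'$ annihilates every $R_{C',p}$. By (4), it therefore annihilates
$$\Phi_{C_1}(w_0)=\sum_{i\in I}\frac{(\pi a_i)(\pi a_i)^\top}{w_0\pi b_i}.$$

By (F3), the quadratic forms vanishing on $C'$ form a space of dimension at least $\binom{k+2}2-(2k+1)=\binom k2$. Restriction to $H=\ker w_0$ is injective on this space. Indeed, if $(w_0x)\ell(x)$ vanishes on $C'$, so does $\ell$, since no component of $C'$ lies in $H$. Then $\ell$ vanishes at every $\hat a_j$, so it is a multiple of $w_0$, and hence zero.

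The quadratic forms on $H$ vanishing at the basis $\hat a_1,\dots,\hat a_k$ form a space of dimension exactly $\binom k2$. All of them are therefore such restrictions, and annihilate $\Phi_{C_1}(w_0)$. It follows that
$$\Phi_{C_1}(w_0)=\sum_j\sigma_j\hat a_j\hat a_j^\top$$
for some scalars $\sigma_j$. Comparing column spaces, $\operatorname{span}\{\pi a_i:i\in I\}$ is spanned by $|I|$ of the $\hat a_j$.

This holds for each connected component of $\tilde C$. So every column of $A$ is supported in a single set $I$, contradicting the connectedness of $A$. ∎

### A1.4 Fewer distributions: proof of Theorem 3

**(a)** We choose a Dirichlet stream whose blends probably lie on a suitable hyperplane of parameters. We then construct a solution for that hyperplane that does not solve the stream.

*The stream.* Let $D=(D_0,\dots,D_k)$ be a Dirichlet vector, and let $z_s$ be its $k$ independent Beta stick-breaking coordinates. Let $z_c$ be uniform. Give $P_0$ the parameter $\mathbf 1$. For $1\le t\le k+1$, give $P_t$ the parameter $\mathbf 1$ plus column $t$ of a small invertible matrix $K$, chosen below. Blends are Dirichlet with the averaged parameters.

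The matrix $\pi$ of weight differences has at most $k$ rows and has $k+1$ columns. Choose a nonzero $\xi\in\ker\pi$ measurably. Its law does not depend on $K$. By Fubini's theorem, some fixed vector $e$ satisfies $e^\top\xi\ne0$ almost surely. Normalize $e^\top\xi=1$.

Put $c^*=(1,\frac12,\dots,\frac12)^\top$, and let $K^{-\top}$ be a large multiple of $c^*e^\top+\delta I$. This matrix is invertible for all small $\delta>0$. The vector $c=K^{-\top}\xi$ is a positive multiple of $c^*+\delta\xi$, and is orthogonal to all parameter differences between the blends.

For small $\delta$, with probability greater than $1-\varepsilon$, we have $c_0>c_i>0$ for $1\le i\le k$. We show that the blends are not lossless on this event. Rescale so that $c_0=1$.

*A sufficient statistic.* Put $\rho_i=\log D_i-c_i\log D_0$ for $1\le i\le k$. All log-ratios between the blends are affine in $\rho$. The map $D\mapsto\rho$ is a diffeomorphism from the open simplex onto $\mathbb R^k$, because $D_0+\sum_ie^{\rho_i}D_0^{c_i}=1$ has a unique positive root, which is simple.

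Let $L$ be the parameter of $Q_0$. Put $\ell=\sum_{i=0}^kc_iL_i>0$. For $i\ge1$, put $\kappa_i=1-c_i\in(0,1)$ and $L_i'=\kappa_iL_i+\ell/k$. Then $\sum_{i\ge1}L_i'=\sum_{i\ge0}L_i$. Under $Q_0$, for small $\zeta\in\mathbb R^k$ and with $i$ running from $1$ to $k$,
$$\mathbb E\,e^{\zeta\cdot\rho}\ \propto\ \Gamma\Big(L_0-\sum_ic_i\zeta_i\Big)\cdot\frac{\prod_i\Gamma(L_i'+\kappa_i\zeta_i)}{\Gamma\big(\sum_i(L_i'+\kappa_i\zeta_i)\big)}\cdot\prod_i\frac{\Gamma(L_i+\zeta_i)}{\Gamma(L_i'+\kappa_i\zeta_i)} . \tag{8}$$

*A second decomposition.* Up to constants, each factor in (8) is a moment generating function. The first is that of $(-c_i\log G)_i$ with $G\sim\mathrm{Gamma}(L_0)$. The second is that of $(\kappa_i\log D_i')_i$ with $D'\sim\mathrm{Dirichlet}(L')$. This vector is additive in the $k-1$ independent stick-breaking coordinates of $D'$, and is constant if $k=1$.

For the third factor, we use a standard positive $\kappa$-stable variable $W$. Its logarithm has a positive continuous density on $\mathbb R$, and $\mathbb EW^{-\kappa x}=\Gamma(x)/(\kappa\Gamma(\kappa x))$ for $\operatorname{Re}x>0$ [19]. With $\kappa=\kappa_i$, tilt the law of $-\kappa_i\log W$ exponentially with parameter $L_i$. Then add $\kappa_i$ times the logarithm of an independent $\mathrm{Beta}(\kappa_iL_i,\ell/k)$ variable. The resulting variable $N_i$ has moment generating function proportional to $\Gamma(L_i+\zeta_i)/\Gamma(L_i'+\kappa_i\zeta_i)$.

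By Stirling's formula, the characteristic function of the tilted variable decays exponentially. Its positive density therefore has bounded derivatives of every order. Both properties survive the addition of an independent variable. So
$$\rho\ \overset d=\ N+\sum_{j=1}^k\psi_j(s_j), \tag{9}$$
where the $2k$ variables $N_i,s_j$ are independent and the $s_j$ are uniform on $(0,1)$. The $\psi_j$ are smooth curves, and $\psi_1$, which represents the Gamma factor, has nowhere vanishing derivative.

*The spurious solution.* We apply the Rosenblatt transform [20]. Let $f_j$ be the density of $N+\sum_{l>j}\psi_l(s_l)$, which is smooth and positive. Define $\rho$ by the right side of (9), put $\rho^{(j)}=\rho-\sum_{l\le j}\psi_l(s_l)$, and set
$$u_j=\frac1{f_{j-1}(\rho^{(j-1)})}\int_0^{s_j}f_j\big(\rho^{(j-1)}-\psi_j(t)\big)\,dt .$$
For fixed $\rho,s_1,\dots,s_{j-1}$, the map $s_j\mapsto u_j$ is an increasing diffeomorphism of $(0,1)$. Hence $(N,s)\mapsto(\rho,u)$ is a smooth diffeomorphism of $\mathbb R^k\times(0,1)^k$. Its Jacobian determinant telescopes to $f_k(N)/f_0(\rho)$. So $u$ is uniform and independent of $\rho$.

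Identify $u$ with $k$ of the invariant variables, and keep any others unchanged. The coordinates $(N,s)$ are then independent under $Q_0$, and $\rho$ is additive in them. By (∗), they give a solution for all the blends, with $J=\{1,\dots,n\}$.

Suppose that they also solved the stream. Since $K$ is invertible, every $\log D_i$ would be additive in them. Differentiating $\sum_iD_i=1$ would give
$$\sum_{i=0}^kD_i\,\partial_j\log D_i=0,\qquad\sum_{i=0}^kD_i\,\partial_j\log D_i\,\partial_q\log D_i=0\quad(j\ne q).$$
So $\mathbf 1$ and the vectors $\partial_j\log D$ would be pairwise orthogonal for a positive definite inner product on $\mathbb R^{k+1}$. At most $k$ of the $\partial_j\log D$ could then be nonzero. But $\rho$ has a nonzero derivative along each of the $k+1$ coordinates $N_1,\dots,N_k,s_1$. This contradiction proves (a).

**(b)** Suppose that such a family is lossless. The true model $(g,\{1,\dots,k\})$ solves it. So its members are product laws in $z$ with a common law of $z_c$, and we may reparametrize $z_n$ to be uniform.

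There are at most $k-1$ log-ratios to the first member, and they depend only on $z_s$. On an open set where their rank is constant, choose coordinates $s_1,\dots,s_k$ for $z_s$ in which they are free of $s_1$. Replace $s_1$ by the integral, along $s_1$, of the first member's density of $s$. In the new coordinates, all the densities are locally free of $(s_1,z_n)$.

Rotate concentric circles in the $(s_1,z_n)$-plane, as in the proof of Theorem 1(c). Let the angle be a smooth function of the radius and of $s_2,\dots,s_k$, with small compact support, equal to $\pi/2$ near the center. Extended by the identity, this map preserves every member of the family. It gives a solution with $J=\{1,\dots,k\}$ in which $z_s$ depends on $y_n$. By Lemma 1, that is not a solution of the stream. ∎
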